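\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\textbf{Global analysis of the Inexact Newton method for affine equations and Killing fields in nonnegatively curved symmetric spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the Inexact Newton method, with a step length and a fixed relative residual tolerance $\theta<1$, for two Riemannian counterparts of a linear system: singularities of Killing fields, and equations between maps that preserve geodesics. The analysis rests on a comparison theorem. In an exponentially weighted mean, geodesics of arbitrary length spread apart no faster than straight lines if and only if the manifold is locally symmetric with nonnegative sectional curvature. In these spaces every direction that meets the tolerance, at any point, admits a step that multiplies the squared residual by at most $(1+\theta^2)/2$. No injectivity radius, condition number or dimension enters, and the factor is optimal. For Killing fields on compact even-dimensional manifolds of positive curvature, symmetric or not, an explicit step makes the residual converge linearly from every starting point. We give applications to discrete harmonic maps with boundary values in a small ball, where the linear rate does not depend on the graph, and to height functions on compact symmetric submanifolds of Euclidean space.
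\\

\noindent
{\bf Keywords:} Inexact Newton method, global convergence, symmetric space, comparison theorem, Killing field, harmonic map.
\end{abstract}

\section{Introduction}\label{sec:int}
Newton's method replaces a nonlinear equation by a sequence of linear ones. In large problems these are solved only approximately, and the usual stopping rule bounds the relative residual by a tolerance $\theta$, see \cite{DES}. One would like to fix $\theta$ in advance, and to know what it guarantees when the starting point is far from a solution.

In Riemannian manifolds the quantitative theory is essentially local. The convergence balls of \cite{DPM,FS} involve the injectivity radius and a constant $K$ that measures the spreading of geodesics. Bittencourt and Ferreira \cite{BF} treated the inexact method under a majorant condition, for tolerances smaller than $1/(K\,\mathrm{cond}\,\nabla X(p_*))$, and asked for a convergence radius that does not depend on the injectivity radius. Curvature-free local and semilocal theorems hold under stronger Lipschitz-type conditions \cite{LW,Wang}. Damping globalizes the method \cite{BFFY,EW}, but convergence to a solution is then proved under the assumption that there is a nonsingular accumulation point, and the rate is asymptotic. Local convergence for matrix problems is established in \cite{EAS,HHT,Smith}. The closest published global results concern spheres. The residual of the Rayleigh quotient iteration never increases, and the iteration converges from almost every point \cite{BS,PK}. The iteration of Alouges \cite{Alouges} for sphere-valued harmonic maps decreases the energy with no restriction on the step.

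In this paper we remove the radius altogether, for the equations that play the role of linear systems in a Riemannian manifold. These are the equation $X(p)=0$ for a Killing field $X$, and the equation $\phi(p)=\psi(p)$ for maps that send geodesics to geodesics. In a curved space they are far from trivial. They include Hermitian eigenvalue problems and, in least squares form, rotation averaging and discrete harmonic maps. Their Newton steps can be arbitrarily long.

We prove that, in a locally symmetric space of nonnegative curvature, the linearization of such an equation majorizes the true residual \emph{in the mean} along every geodesic. Hence every direction that meets a tolerance $\theta<1$ admits a step with rate $\sqrt{(1+\theta^2)/2}$. This rate is optimal, and the mean inequality characterizes these spaces. Passing the cut locus is essential: on a product of $n$ two-spheres, exact Newton directions with minimizing steps may need $n/2$ iterations to halve the residual, while two unrestricted steps suffice. For Killing fields in even dimension we also show that pinched positive curvature can replace symmetry. Finally, for discrete harmonic maps with boundary values in a small ball, we obtain convergence to a global minimizer at a rate that depends on $\theta$ alone. We do not treat arbitrary vector fields, so the question of \cite{BF} is answered here only for these classes and with a step length.

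Section~\ref{sec:not} collects notation and known facts, and Section~\ref{sec:main} states the main results. The mean estimates are derived in Section~\ref{sec:pr}, and the main results are proved in Section~\ref{sec:proof}. Section~\ref{sec:app} contains two applications and Section~\ref{sec:fr} some closing comments.

\section{Notation and auxiliary results}\label{sec:not}
For the geometric facts in this section see \cite{CE,Petersen}. All manifolds are smooth, connected, complete and finite dimensional. We write $d$ for the distance, $\nabla$ for the Levi-Civita connection, $P_{\zeta,a,b}$ for parallel transport along $\zeta$ from $\zeta(a)$ to $\zeta(b)$, and $R(u,v)=\nabla_u\nabla_v-\nabla_v\nabla_u-\nabla_{[u,v]}$.

A field $J$ along a geodesic $\zeta$ is a \emph{Jacobi field} if $J''+R(J,\zeta')\zeta'=0$. A manifold is \emph{locally symmetric} if its geodesic reflections are local isometries or, equivalently, if $\nabla R=0$. In this case $y(t)=P_{\zeta,t,0}J(t)$ satisfies
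\begin{equation}\label{eq:osc}
y''+Ty=0,
\end{equation}
where $T=R(\cdot,\zeta'(0))\zeta'(0)$ is constant and self-adjoint. If the sectional curvature lies in $[0,\Delta]$, then the eigenvalues of $T$ lie in $[0,\Delta\|\zeta'(0)\|^2]$. Spheres, Grassmannians, compact Lie groups with bi-invariant metrics, Euclidean spaces and their products are locally symmetric with nonnegative curvature.

For a function $h$ of $t\geq0$ we use the mean
\[
\av h(t):=\int_0^\infty 2e^{-2t}h(t)\,dt .
\]
Thus $\av t^j=j!/2^j$, and for vectors $a,b$ of a Euclidean space
\begin{equation}\label{eq:flat}
\av\|a+tb\|^2=\tfrac12\|a\|^2+\tfrac12\|a+b\|^2 .
\end{equation}
A vector field $X$ is a \emph{Killing field} if $\nabla X(p)$ is skew-adjoint for all $p$.

\begin{lemma}\label{le:kil}
A Killing field satisfies $\nabla_u(\nabla X)=R(u,X)$. In particular it is a Jacobi field along every geodesic.
\end{lemma}
\begin{proof}
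See \cite[Chapter 8]{Petersen}.
\end{proof}

\begin{lemma}[Rauch comparison]\label{le:rauch}
Let $T(s)$ be a smooth family of self-adjoint operators with $\delta I\leq T(s)\leq I$. Let either $(\alpha,\beta)=(0,1)$, or $\alpha=1$ and $\beta\in\mathbb R$. Let $f_\kappa$ solve $f''+\kappa f=0$, $f(0)=\alpha$, $f'(0)=\beta$. If $f_1>0$ on $(0,b)$, then the solution of $y''+T(s)y=0$, $y(0)=\alpha x$, $y'(0)=\beta x$, satisfies $\|y(b)\|\leq f_\delta(b)\|x\|$.
\end{lemma}
\begin{proof}
Write $y=Yx$, where $Y$ is the corresponding operator solution. By the comparison theorem for Riccati equations \cite{EH}, $Y$ is invertible on $(0,b)$ and $(f_1'/f_1)I\leq Y'Y^{-1}\leq(f_\delta'/f_\delta)I$ there. Hence $\|y\|/f_\delta$ is nonincreasing. Its limit at $0$ is $\|x\|$.
\end{proof}

\begin{definition}\label{def:eq}
A smooth map $\phi:\M\to\N$ is \emph{affine} if $\phi(\exp_pv)=\exp_{\phi(p)}(d\phi_pv)$ for all $p$ and $v$. An \emph{affine equation with values in $\N$} is an equation $\phi(p)=\psi(p)$ with $\phi,\psi$ affine. Given $p$, choose a minimizing geodesic $\sigma:[0,1]\to\N$ from $\phi(p)$ to $\psi(p)$. The \emph{residual} and the \emph{linearization} at $p$ are
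\[
F(p):=\sigma'(0),\qquad D(p)S:=P_{\sigma,1,0}\,d\psi_pS-d\phi_pS,\qquad S\in T_p\M .
\]
For a Killing field $X$ on $\M$ we put $\N:=\M$, $F:=X$ and $D:=\nabla X$.
\end{definition}

For an affine equation $\|F(p)\|=d(\phi(p),\psi(p))$, whichever $\sigma$ is chosen. Isometries, constant maps, projections of products and totally geodesic inclusions are affine.

\section{Global analysis for the Inexact Newton method}\label{sec:main}
Throughout, a sequence is kept constant once it reaches a solution. Our main result is the following.

\begin{theorem}\label{th:main}
Let $(F,D)$ come from an affine equation or a Killing field, and suppose that $\N$ is locally symmetric with nonnegative sectional curvature. Then
\begin{equation}\label{eq:mean}
\av\|F(\exp_ptS)\|^2\leq\tfrac12\|F(p)\|^2+\tfrac12\|F(p)+D(p)S\|^2,\qquad p\in\M,\ S\in T_p\M .
\end{equation}
Let $0\leq\theta<1$, $q:=\sqrt{(1+\theta^2)/2}$ and $p_0\in\M$, and consider the iteration
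\begin{equation}\label{eq:INS}
p_{k+1}=\exp_{p_k}(t_kS_k),\qquad\|F(p_k)+D(p_k)S_k\|\leq\theta\|F(p_k)\|,\qquad k=0,1,\ldots
\end{equation}
\begin{itemize}
\item[{\bf i)}] For every $S_k$ that meets the tolerance, there is a set of positive measure of values $t_k>0$ for which
\begin{equation}\label{eq:rate}
\|F(p_{k+1})\|\leq q\,\|F(p_k)\| .
\end{equation}
\item[{\bf ii)}] Let each $t_k$ be drawn with density $2e^{-2t}$, independently of $S_k$ and of all earlier choices. If the sequence is almost surely well defined, then
\begin{equation}\label{eq:exp}
\mathbb E\,\|F(p_k)\|^2\leq q^{2k}\|F(p_0)\|^2,\qquad k=0,1,\ldots
\end{equation}
\end{itemize}
If $F=X$ is a Killing field and $\nabla X(p_0)$ is invertible, then the following also hold.
\begin{itemize}
\item[{\bf iii)}] The sequence in {\bf ii} is almost surely well defined, and \eqref{eq:exp} is an equality when $\theta=0$.
\item[{\bf iv)}] At every iteration there are values of $t_k$ for which \eqref{eq:rate} holds and $\nabla X(p_{k+1})$ is invertible. Suppose that such values are used, with $t_k=1$ whenever it is one of them. If $\{p_k\}$ has a cluster point $p_*$ with $\nabla X(p_*)$ invertible, then $p_k\to p_*$. Moreover, for some $C$ and all large $k$,
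\[
t_k=1,\qquad\|X(p_{k+1})\|\leq\left[\theta+C\|X(p_k)\|^2\right]\|X(p_k)\| .
\]
\end{itemize}
\end{theorem}

\begin{remark}
By \eqref{eq:flat}, the right hand side of \eqref{eq:mean} equals $\av\|F(p)+tD(p)S\|^2$. So the linearization itself acts as the majorant. In terms of the actual and predicted reductions of \cite{EW}, half of the predicted reduction of the squared residual can always be attained.

A good step is cheap to find. If $q<q'<1$, Markov's inequality shows that one random draw satisfies \eqref{eq:rate}, with $q'$ in place of $q$, with probability at least $1-(q/q')^2$. Exponentially distributed step lengths were used for a different purpose in nonsmooth Euclidean optimization \cite{ZC}.
\end{remark}

The geometric hypothesis is exactly what \eqref{eq:mean} requires.

\begin{theorem}\label{th:iff}
For a Riemannian manifold $\N$ the following are equivalent.
\begin{itemize}
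\item[{\bf a)}] $\N$ is locally symmetric with nonnegative sectional curvature.
\item[{\bf b)}] For every geodesic $\sigma:[0,1]\to\N$ and all $u\in T_{\sigma(0)}\N$ and $v\in T_{\sigma(1)}\N$,
\begin{equation}\label{eq:spread}
\av d\big(\exp_{\sigma(0)}tu,\ \exp_{\sigma(1)}tv\big)^2\leq\av\big\|\sigma'(0)+t(P_{\sigma,1,0}v-u)\big\|^2 .
\end{equation}
\item[{\bf c)}] Every affine equation with values in $\N$ satisfies \eqref{eq:mean} for all $p$ and $S$ such that $\|F(p)+D(p)S\|<\|F(p)\|$.
\end{itemize}
\end{theorem}

For Killing fields, pinched positive curvature can take the place of symmetry. The step is then given by a formula.

\begin{theorem}\label{th:pos}
Let $\M$ have even dimension and sectional curvature in $[\delta,1]$, where $\delta>0$. Let $X$ be a Killing field, $0\leq\theta<1$ and $p_0\in\M$. While $X(p_k)\neq0$, define $p_{k+1}$ as follows. If $\nabla X(p_k)$ is invertible, take any $S_k$ with $\|X(p_k)+\nabla X(p_k)S_k\|\leq\theta\|X(p_k)\|$ and put
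\[
p_{k+1}=\exp_{p_k}\left(\frac{\arctan\|S_k\|}{\|S_k\|}\,S_k\right).
\]
Otherwise take any unit vector $u_k\in\ker\nabla X(p_k)$ orthogonal to $X(p_k)$, and put $p_{k+1}=\exp_{p_k}(\pi u_k/2)$. Then the sequence is well defined and, with $m:=\max\{\theta,1-\delta\}$,
\[
\|X(p_{k+1})\|^2\leq\left[1-(1-\theta^2)(1-m^2)\right]\|X(p_k)\|^2,\qquad k=0,1,\ldots
\]
\end{theorem}

\begin{remark}
Here $\M$ is compact, and every cluster point is a singularity of $X$. Thus Theorem~\ref{th:pos} is a constructive form of Berger's theorem \cite{Berger} that such a field has a zero. The vector $u_k$ is the one used in Berger's proof.
\end{remark}

The last result of this section shows that $q$ cannot be improved, even by an exact line search, and that long steps cannot be avoided.

\begin{theorem}\label{th:sharp}
Let $n\geq1$ and let $\mathbb S^2$ be the unit sphere.
\begin{itemize}
\item[{\bf i)}] For $0\leq\theta<1$ there are a Killing field $X$ on a product of copies of $\mathbb S^2$, a point $p$ with $\|X(p)\|=1$ and $\nabla X(p)$ invertible, and a direction $S$ meeting the tolerance $\theta$, such that $\|X(\exp_ptS)\|^2\geq q^2-2/n$ for all $t\in\mathbb R$.
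\item[{\bf ii)}] For every $L>0$ there are a Killing field $X$ on $(\mathbb S^2)^n$ and a point $p_0$, with $X(p_0)\neq0$ and $\nabla X(p_0)$ invertible, such that every sequence \eqref{eq:INS} with $\theta=0$ and $\|t_kS_k\|\leq L$ satisfies
\[
\|X(p_k)\|^2\geq\tfrac12(1-k/n)\|X(p_0)\|^2
\]
for as long as it is defined.
\end{itemize}
\end{theorem}

The choice $L=\pi\sqrt n$ covers all steps along minimizing geodesics.

\section{Preliminary results}\label{sec:pr}
We first study equation \eqref{eq:osc} and then transfer the result to the manifold.

\subsection{The oscillator equation}
\begin{proposition}\label{pr:osc}
Let $T$ be a self-adjoint positive semidefinite operator on a Euclidean space. Let $y$ solve \eqref{eq:osc} and put $E:=y(0)+y'(0)$. Then
\begin{equation}\label{eq:id}
\av\|y(t)\|^2=\tfrac12\|y(0)\|^2+\tfrac12\big\|(I+T)^{-1/2}E\big\|^2
\end{equation}
and
\begin{equation}\label{eq:unit}
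\|y(1)\|\leq\|E\|+\tfrac13\|T\|\,\|y(0)\| .
\end{equation}
\end{proposition}
\begin{proof}
The component of $y$ in the eigenspace of $T$ with eigenvalue $\omega^2$ is $a\cos\omega t+b\,\omega^{-1}\sin\omega t$. Here $a,b$ are the components of $y(0),y'(0)$, and the case $\omega=0$ is understood as a limit. From $\av\cos2\omega t=1/(1+\omega^2)$ and $\av\sin2\omega t=\omega/(1+\omega^2)$ we obtain
\[
\av\cos^2\omega t=\frac12+\frac1{2(1+\omega^2)},\qquad
\av\frac{\sin2\omega t}{\omega}=\frac1{1+\omega^2},\qquad
\av\frac{\sin^2\omega t}{\omega^2}=\frac1{2(1+\omega^2)} .
\]
So the squared norm of the component has mean $\frac12\|a\|^2+\frac12\|a+b\|^2/(1+\omega^2)$. Summing over the eigenspaces gives \eqref{eq:id}.

At $t=1$ the component equals $(a+b)\,\omega^{-1}\sin\omega+a(\cos\omega-\omega^{-1}\sin\omega)$. Therefore \eqref{eq:unit} follows from
\begin{equation}\label{eq:cub}
\left|\cos\omega-\frac{\sin\omega}{\omega}\right|=\frac1\omega\left|\int_0^\omega s\sin s\,ds\right|\leq\frac{\omega^2}{3}
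\end{equation}
and the triangle inequality.
\end{proof}

Note that the left hand side of \eqref{eq:cub} exceeds $1$ at $\omega=2.75$. Hence the full exact Newton step can increase the residual.

\subsection{Relationship between the oscillator and the spreading of geodesics}
In this subsection $\N$ is locally symmetric with nonnegative sectional curvature.

\begin{lemma}\label{le:jac}
Every Jacobi field $J$, along a geodesic of any speed, satisfies
\[
\av\|J(t)\|^2\leq\tfrac12\|J(0)\|^2+\tfrac12\|J(0)+J'(0)\|^2 ,
\]
with equality if $J(0)+J'(0)=0$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:id} in a parallel frame and use $\|(I+T)^{-1/2}\|\leq1$.
\end{proof}

\begin{lemma}\label{le:spread}
Inequality \eqref{eq:spread} holds.
\end{lemma}
\begin{proof}
Put $w:=\sigma'(0)$ and $z:=P_{\sigma,1,0}v-u$, and define
\[
\Gamma(s,t):=\exp_{\sigma(s)}\big(tP_{\sigma,0,s}(u+sz)\big),\qquad s\in[0,1],\ t\geq0 .
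\]
For fixed $s$, the field $J_s(t):=\partial_s\Gamma(s,t)$ is a Jacobi field with $J_s(0)=P_{\sigma,0,s}w$ and $J_s'(0)=P_{\sigma,0,s}z$. For fixed $t$, the curve $\Gamma(\cdot,t)$ joins $\exp_{\sigma(0)}tu$ to $\exp_{\sigma(1)}tv$. So the squared distance between these points is at most $\int_0^1\|J_s(t)\|^2ds$. By Tonelli's theorem and Lemma~\ref{le:jac}, its mean is at most $\frac12\|w\|^2+\frac12\|w+z\|^2$. Now use \eqref{eq:flat}.
\end{proof}

\section{The Newton sequence}\label{sec:proof}
\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
For a Killing field, $J(t)=X(\exp_ptS)$ is a Jacobi field with $J'(0)=\nabla X(p)S$, so \eqref{eq:mean} is Lemma~\ref{le:jac}. For an affine equation, \eqref{eq:mean} follows from Lemma~\ref{le:spread} with $u=d\phi_pS$ and $v=d\psi_pS$, together with \eqref{eq:flat}.

If $S_k$ meets the tolerance, then \eqref{eq:mean} gives
\[
\av\|F(\exp_{p_k}tS_k)\|^2\leq q^2\|F(p_k)\|^2 .
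\]
A function cannot exceed its mean almost everywhere, which proves {\bf i}. In {\bf ii} the left hand side is the conditional expectation of $\|F(p_{k+1})\|^2$ given the earlier choices, and \eqref{eq:exp} follows by induction.

Now let $X$ be a Killing field with $\nabla X(p_k)$ invertible, so that $S_k$ exists. Let $y(t)$ and $A(t)$ represent $X$ and $\nabla X$ in a parallel frame along $t\mapsto\exp_{p_k}tS_k$. The curvature tensor is constant in this frame, and Lemma~\ref{le:kil} gives $A'(t)=R(S_k,y(t))$. By \eqref{eq:osc}, $y$ is analytic. Hence $\det A(t)$ is analytic and nonzero at $0$, so it has at most countably many zeros. By induction this proves the first assertions of {\bf iii} and {\bf iv}. The equality in {\bf iii} is the equality case of Lemma~\ref{le:jac}.

It remains to prove the local assertion of {\bf iv}. Choose $r,\beta,\Delta>0$ such that, within distance $2r$ of $p_*$, we have $\|\nabla X^{-1}\|\leq\beta$ and the curvature is at most $\Delta$. If $p_k$ lies in this ball, then $\|S_k\|\leq2\beta\|X(p_k)\|$, and \eqref{eq:unit} yields
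\[
\|X(\exp_{p_k}S_k)\|\leq\left[\theta+C\|X(p_k)\|^2\right]\|X(p_k)\|,\qquad C:=\tfrac43\Delta\beta^2 .
\]
Since $\theta<q$ and $\|X(p_k)\|\to0$, there is an index $j$ with
\[
d(p_j,p_*)<r,\qquad\theta+C\|X(p_j)\|^2\leq q,\qquad2\beta\|X(p_j)\|/(1-q)<r .
\]
By induction, for all $k\geq j$ the unit step ends in the ball and is accepted, and $d(p_k,p_{k+1})\leq2\beta q^{k-j}\|X(p_j)\|$. So the sequence converges, and its limit is the cluster point $p_*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:iff}]
Lemma~\ref{le:spread} and the preceding proof show that {\bf a} implies {\bf b} and that {\bf b} implies {\bf c}. Assume {\bf c}.

We first pass to Jacobi fields. Let $\phi,\psi$ be the two projections of $\M=\N\times\N$. Fix $o\in\N$, vectors $u,x\in T_o\N$ with $x\neq0$, and $\tau\in[0,1)$. Put $\sigma(s):=\exp_osx$. For small $\varepsilon>0$ take
\[
p=(o,\sigma(\varepsilon)),\qquad S=\big(u,\ P_{\sigma,0,\varepsilon}(u+\varepsilon(\tau-1)x)\big).
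\]
Then $F(p)=\varepsilon x$ and $F(p)+D(p)S=\varepsilon\tau x$. As $\varepsilon\to0$ we have $\|F(\exp_ptS)\|/\varepsilon\to\|J(t)\|$, where $J$ is the Jacobi field along $\exp_otu$ with $J(0)=x$ and $J'(0)=(\tau-1)x$. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\av\|J(t)\|^2\leq\tfrac12(1+\tau^2)\|x\|^2 .
\end{equation}

Take $u=\ell e$, where $e$ is a unit vector and $0<|\ell|\leq1$. Let $T(s)=T_0+sT_1+O(s^2)$ be the Jacobi operator of $s\mapsto\exp_ose$ in a parallel frame. In this frame $J$ is the solution of
\begin{equation}\label{eq:volt}
y(t)=(1+(\tau-1)t)x-\ell^2\int_0^t(t-s)T(\ell s)y(s)\,ds .
\end{equation}
We work on $0\leq t\leq1/|\ell|$, where Gronwall's inequality gives $\|y(t)\|\leq C(1+t)$. For functions of $t$, the symbol $O(\ell^j)$ denotes a term bounded on this interval by $|\ell|^j$ times a fixed polynomial in $t$. Restricting the integral in \eqref{eq:fatou} to this interval preserves the inequality. It changes the mean of a polynomially bounded function by less than any power of $|\ell|$, as $\ell\to0$.

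Substituting \eqref{eq:volt} into itself, we find
\[
y(t)=(1+(\tau-1)t)x-\ell^2\Big(\frac{t^2}2+(\tau-1)\frac{t^3}6\Big)T_0x+O(\ell^3).
\]
We have $\av t^2=1/2$, $\av t^3=3/4$ and $\av t^4=3/2$. So \eqref{eq:fatou} becomes
\[
-\tfrac12\tau^2\ell^2\langle T_0x,x\rangle+O(\ell^3)\leq0 .
\]
Taking $\tau=1/2$ and letting $\ell\to0$, we conclude that the sectional curvature is nonnegative.

Now take $\tau=0$. Let $z$ solve $z''+\ell^2T_0z=0$, $z(0)=x$, $z'(0)=-x$. Then $\|z(t)\|\leq(1+t)\|x\|$ for all $t\geq0$, and $\av\|z(t)\|^2=\frac12\|x\|^2$ by \eqref{eq:id}. Both $y$ and $z$ equal $(1-t)x+O(\ell^2)$. The difference $h:=y-z$ has zero initial data, and
\[
h''+\ell^2T_0h=-\ell^2\big(T(\ell t)-T_0\big)y=-\ell^3t(1-t)T_1x+O(\ell^4).
\]
Variation of constants gives $h=O(\ell^3)$. Two integrations then give
\[
h(t)=-\ell^3\Big(\frac{t^3}6-\frac{t^4}{12}\Big)T_1x+O(\ell^4).
\]
Using also $\av t^5=15/4$, we compute
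\[
\av\Big[(1-t)\Big(\frac{t^3}6-\frac{t^4}{12}\Big)\Big]=\frac18-\frac38+\frac5{16}=\frac1{16}.
\]
Thus \eqref{eq:fatou} becomes $-\frac18\ell^3\langle T_1x,x\rangle+O(\ell^4)\leq0$. This holds for both signs of $\ell$, so $\langle T_1x,x\rangle=0$. Since $T_1$ is self-adjoint and $x$ is arbitrary, $T_1=0$.

As $o$ and $e$ are arbitrary, the Jacobi operator of every geodesic is constant in a parallel frame. In this frame the Jacobi fields that vanish at $0$ are therefore odd functions, so $\|(d\exp_o)_{-u}w\|=\|(d\exp_o)_uw\|$ for all $u,w$. This says that the geodesic reflections are local isometries.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:pos}]
We drop the index $k$ and write $X$ for $X(p_k)$. For $0\leq s\leq\pi/2$, concavity of the sine and the half-angle formula give
\begin{equation}\label{eq:trig}
\sin(\sqrt\delta\,s)\geq\sqrt\delta\sin s,\qquad\cos(\sqrt\delta\,s)\leq1-\delta(1-\cos s).
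\end{equation}

Suppose first that $\nabla X(p_k)$ is singular. It is skew-adjoint on a space of even dimension, so its kernel has dimension at least two, and $u$ exists. Along $\exp_{p_k}su$ the field is a normal Jacobi field with zero initial derivative. By Lemma~\ref{le:rauch} and \eqref{eq:trig},
\[
\|X(p_{k+1})\|\leq\cos(\sqrt\delta\,\pi/2)\|X\|\leq(1-\delta)\|X\|\leq m\|X\| ,
\]
which implies the stated bound.

Otherwise put $\ell:=\|S\|>0$, $u:=S/\ell$, $b:=\arctan\ell$ and $E:=X+\nabla X(p_k)S$. The Jacobi field $J(s):=X(\exp_{p_k}su)$ has $J'(0)=(E-X)/\ell$, which is orthogonal to $u$ by skew-adjointness. So its tangential component is the constant $c:=\langle X,u\rangle=\langle E,u\rangle$. Writing $\perp$ for normal components, we have
\[
c^2\leq\theta^2\|X\|^2,\qquad\|E^\perp\|^2\leq\theta^2\|X\|^2-c^2\leq\theta^2\|X^\perp\|^2 .
\]
The field $J^\perp$ is the sum of the Jacobi fields with initial data $(X^\perp,-X^\perp/\ell)$ and $(0,E^\perp/\ell)$. The functions $\cos s-\ell^{-1}\sin s$ and $\sin s$ are positive on $(0,b)$, so Lemma~\ref{le:rauch} applies to both fields and gives
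\[
\|J^\perp(b)\|\leq\left[\cos(\sqrt\delta\,b)-(1-\theta)\frac{\sin(\sqrt\delta\,b)}{\sqrt\delta\,\ell}\right]\|X^\perp\| .
\]
By \eqref{eq:trig} and $\ell=\tan b$, the bracket is at most $(1-\delta)(1-\cos b)+\theta\cos b\leq m$. Therefore
\[
\|X(p_{k+1})\|^2\leq c^2+m^2(\|X\|^2-c^2)\leq\left[\theta^2+m^2(1-\theta^2)\right]\|X\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:sharp}]
Consider on $\mathbb S^2$ the field of rotation about the polar axis with angular velocity $a>0$. At latitude $x\in(0,\pi/2)$ its norm is $a\cos x$ and its covariant derivative is invertible. The exact Newton direction points north and has length $\omega=\cot x$. Along the corresponding geodesic the norm of the field is
\[
a|\cos(x+t\omega)|=a\cos x\,\big|\cos\omega t-\omega^{-1}\sin\omega t\big| .
\]
We use products of such fields.

{\bf i)} For $j=1,\ldots,n$ let $w_j:=\frac2n\big(1-\frac j{n+1}\big)$. Then $\sum w_j=1$, and positivity of the Fej\'er kernel gives $\sum w_j\cos js\geq-1/n$ for all $s$. In the $j$-th factor choose $\cot x_j=jn$ and $a_j^2\cos^2x_j=(1-\theta^2)w_j$, and take the exact direction. If $\theta>0$, add one more factor with $a\cos x=\theta$, and let the component of $S$ there be zero. Then $\|X(p)\|=1$ and $\|X(p)+\nabla X(p)S\|=\theta$. For all $t$,
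\[
\|X(\exp_ptS)\|^2\geq\theta^2+(1-\theta^2)\sum_jw_j\Big(\cos^2(jnt)-\frac1n\Big)\geq q^2-\frac2n .
\]

{\bf ii)} Take all $a_j=1$, and initial latitudes $d_n:=1/2$ and $d_j:=d_{j+1}^2\min\{1,1/(8nL)\}$ for $j<n$. We claim that the latitudes $x_j$ of $p_k$ satisfy
\[
|x_j-d_j|\leq kd_j/(2n),\qquad j>k .
\]
Assume this for some $k<n$. Then $d_j/2\leq x_j\leq3d_j/2\leq3/4$ for $j>k$. Since $\tan x\leq4x/3$ on $[0,3/4]$, the bound on the step gives $|t_k|\leq L\tan x_{k+1}\leq2Ld_{k+1}$. For $j>k+1$ the latitude therefore changes by at most
\[
|t_k|\cot x_j\leq4Ld_{k+1}/d_j\leq d_j/(2n),
\]
and the claim follows by induction. Hence, for $k\leq n$, we have $\|X(p_k)\|^2\geq(n-k)\cos^2(3/4)\geq(n-k)/2$, while $\|X(p_0)\|^2\leq n$.
\end{proof}

\section{Special cases}\label{sec:app}
A direction that meets the tolerance in \eqref{eq:INS} need not exist when $D(p_k)$ is not onto. We now treat two problems in which a modified tolerance can be met at every point.

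\subsection{Convergence result for discrete harmonic maps}
Let $\N_0$ be locally symmetric with nonnegative sectional curvature. Consider a finite connected graph whose edges $e=(i,j)$ carry weights $c_e>0$ and isometries $g_e$ of $\N_0$. A configuration $p$ assigns a point $p^i\in\N_0$ to each vertex, and the values at the \emph{boundary vertices} are prescribed. Its energy is
\[
\En(p):=\sum_{e=(i,j)}c_e\,d\big(g_e(p^i),p^j\big)^2 .
\]
For $\N_0=SO(3)$, minimizing $\En$ is geodesic rotation averaging \cite{HTDL}. If all $g_e$ are the identity, the minimizers are discrete harmonic maps.

Let $\N$ be the product of one copy of $\N_0$ for each edge, with the metric multiplied by $c_e$. The maps $\phi(p)=(g_e(p^i))_e$ and $\psi(p)=(p^j)_e$ are affine, and $\En=\|F\|^2$. Let $G(p)$ be the orthogonal projection of $F(p)$ onto the range of $D(p)$. We use the tolerance
\begin{equation}\label{eq:tolG}
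\|G(p_k)+D(p_k)S_k\|\leq\theta\|G(p_k)\|,\qquad0\leq\theta<1,
\end{equation}
which can always be met. It bounds the relative error, in the energy norm, in the Laplacian system $D^*DS=-D^*F$. Since $\|F+DS\|^2=\|F\|^2-\|G\|^2+\|G+DS\|^2$, inequality \eqref{eq:mean} provides $t_k>0$ with
\begin{equation}\label{eq:dec}
\En(\exp_{p_k}t_kS_k)\leq\En(p_k)-\tfrac12(1-\theta^2)\|G(p_k)\|^2 .
\end{equation}
Thus the iteration $p_{k+1}=\exp_{p_k}t_kS_k$ satisfies $\sum_k\|G(p_k)\|^2\leq2\En(p_0)/(1-\theta^2)$, for all graphs, data and starting points. Where $\En$ is smooth its gradient is $2D^*G$, so this is a bound on stationarity.

For harmonic maps with boundary values in a small ball we can say much more. Suppose that $\N_0$ has curvature in $[0,1]$ and injectivity radius at least $1$. Let $\mathcal B$ be the closed ball of radius $1/7$ about a point $o$. It is strongly convex, see \cite[Chapter 5]{CE}. Define the folding map $\Pi:\N_0\to\mathcal B$ by
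\[
\Pi(\exp_orv):=\exp_o\big(\min\{r,\,2/7-r\}\,v\big),\qquad\|v\|=1,\ 0\leq r\leq2/7,
\]
and $\Pi:=o$ elsewhere. It acts on configurations vertex by vertex.

\begin{theorem}\label{th:harm}
Let $\N_0$ be locally symmetric with sectional curvature in $[0,1]$ and injectivity radius at least $1$. Suppose that all $g_e$ are the identity, that there is at least one boundary vertex, and that the boundary values lie in $\mathcal B$. Let $p_0$ be the image under $\Pi$ of any configuration, and let $p_{k+1}=\Pi(\exp_{p_k}t_kS_k)$, where $S_k$ and $t_k$ satisfy \eqref{eq:tolG} and \eqref{eq:dec}. Then $\{p_k\}$ converges to a global minimizer $p_*$ of $\En$, and
\[
\En(p_{k+1})-\En(p_*)\leq\frac{2+\theta^2}{3}\big[\En(p_k)-\En(p_*)\big],\qquad k=0,1,\ldots
\]
\end{theorem}

The rate does not depend on the graph, the weights or the dimension, and no bound on the size of $S_k$ is used. The proof needs the next lemma. The folding map, and the use of a convex function on $\mathcal B$, are classical devices for harmonic maps into small balls, compare \cite{HKW,JK}.

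\begin{lemma}\label{le:PL}
Under the hypotheses of Theorem~\ref{th:harm} we have $\En\circ\Pi\leq\En$, and $\En$ has a global minimizer $p_*$ with values in $\mathcal B$. It is the only such minimizer. Every configuration $p$ with values in $\mathcal B$ satisfies
\[
\|G(p)\|^2\geq\tfrac23\big[\En(p)-\En(p_*)\big].
\]
\end{lemma}
\begin{proof}
By \eqref{eq:osc}, the angular part of the metric in polar coordinates about $o$ is diagonal in a frame that does not depend on $r$. Its entries are $(\omega^{-1}\sin\omega r)^2$ with $0\leq\omega\leq1$, and they increase with $r$ on $[0,2/7]$. So $\Pi$ is $1$-Lipschitz. It fixes $\mathcal B$, and the first two assertions follow by compactness.

Extend $p_*$ and $p$ to maps $u_*$ and $u$ on the edges, by minimizing geodesics parametrized on $[0,1]$. These maps take values in $\mathcal B$. We write $\int$ for $\sum_ec_e\int_0^1ds$. By minimality of $p_*$ and the first variation formula,
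\begin{equation}\label{eq:crit}
\int\langle u_*',W'\rangle=0
\end{equation}
for every field $W$ along $u_*$ that is continuous, is smooth on the edges and vanishes at the boundary vertices. Let $Z:=\exp_{u_*}^{-1}u$, so that $\|Z\|\leq1/3$. Put
\[
a:=u_*',\qquad b:=Z',\qquad\alpha^2:=\int\|Z\|^2\|a\|^2,\qquad\beta^2:=\int\|b\|^2 .
\]
Taking $W=Z$ in \eqref{eq:crit} gives $\int\langle a,b\rangle=0$.

Let $f:=1-\cos d(o,\cdot)$. On $\mathcal B$ we have $\|\grad f\|\leq\sin(1/7)$ and, by Hessian comparison, $\Hess f\geq\cos(1/7)I$. Taking $W=\|Z\|^2\grad f(u_*)$ in \eqref{eq:crit}, we get
\[
0=\int\Big[\|Z\|^2\Hess f(a,a)+2\langle Z,b\rangle\langle\grad f,a\rangle\Big]\geq\alpha^2\cos(1/7)-2\alpha\beta\sin(1/7).
\]
Since $2\tan(1/7)<1/3$, it follows that
\begin{equation}\label{eq:hardy}
\alpha\leq\beta/3,\qquad\int\|Z\|^2\|a\|\|b\|\leq\alpha\beta/3\leq\beta^2/9 .
\end{equation}

Let $\Gamma(s,t):=\exp_{u_*(s)}tZ(s)$ and $S:=-\partial_t\Gamma(\cdot,1)$, which is a field along $u$. For fixed $s$, the Jacobi field $J=\partial_s\Gamma$ has initial data $(a,b)$, and $u'=J(1)$ and $S'=-J'(1)$. Consider an eigenspace of the operator $T$ in \eqref{eq:osc}, with eigenvalue $\omega^2\leq\|Z\|^2$. In a parallel frame the components of $u'$ and $u'+S'$ in this eigenspace are, respectively,
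\[
a_\omega\cos\omega+b_\omega\frac{\sin\omega}\omega,\qquad
a_\omega(\cos\omega+\omega\sin\omega)+b_\omega\Big(\frac{\sin\omega}\omega-\cos\omega\Big).
\]
For the first we use $\cos^2\omega\geq1-\omega^2$, $|\omega^{-1}\sin2\omega-2|\leq4\omega^2/3$ and $\omega^{-2}\sin^2\omega\geq1-\omega^2/3$. For the second we use $(\cos\omega+\omega\sin\omega)^2\leq1+\omega^2$ and \eqref{eq:cub}. Summing over the eigenspaces, we obtain
\begin{align*}
\|u'\|^2&\geq\|a\|^2+2\langle a,b\rangle-\|Z\|^2\|a\|^2-\tfrac43\|Z\|^2\|a\|\|b\|+\tfrac{26}{27}\|b\|^2,\\
\|u'+S'\|^2&\leq\|a\|^2+\|Z\|^2\|a\|^2+\|Z\|^2\|a\|\|b\|+\tfrac1{729}\|b\|^2 .
\end{align*}
Integration and \eqref{eq:hardy} yield
\begin{equation}\label{eq:two}
\En(p)-\En(p_*)\geq\tfrac{513}{729}\beta^2,\qquad\int\|u'+S'\|^2-\En(p_*)\leq\tfrac{163}{729}\beta^2 .
\end{equation}
If $p$ is also a minimizer, then $\beta=0$. Hence $\|Z\|$ is constant on the graph, and so it is zero. This proves uniqueness.

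The values of $S$ at the vertices form a vector $\bar S\in T_p\M$. On an edge, the component of $F(p)+D(p)\bar S$ is $\int_0^1P_{u,s,0}(u'+S')\,ds$. By Jensen's inequality and \eqref{eq:two},
\[
\En(p)-\|G(p)\|^2\leq\|F(p)+D(p)\bar S\|^2\leq\int\|u'+S'\|^2\leq\En(p_*)+\tfrac13\big[\En(p)-\En(p_*)\big],
\]
which is the last assertion.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:harm}]
The rate follows from \eqref{eq:dec} and Lemma~\ref{le:PL}. The iterates lie in a compact set, and every cluster point is a minimizer with values in $\mathcal B$. Hence every cluster point equals $p_*$.
\end{proof}

\subsection{Convergence result for height functions}
Let $\M$ be a submanifold of a Euclidean space and $a$ a fixed vector. The gradient $X$ of the height function $p\mapsto\langle a,p\rangle$ is the tangential part of $a$. It is not a Killing field in general. However, it obeys \eqref{eq:osc} when the second fundamental form $\mathrm{II}$ is parallel, as it is for the symmetric submanifolds classified by Ferus \cite{Ferus}. Here we can also bound the work of the inner solver.

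\begin{theorem}\label{th:height}
Let $\M$ be compact, have parallel second fundamental form, and lie in the sphere of radius $\rho$ about the origin. Let $X$ be the gradient of a height function, $\Lambda:=\max\|\nabla X\|$, $0<\theta<1$ and $p_0\in\M$. At every iteration there are $S_k$ and $\mu_k\in\mathbb R$ with
\begin{equation}\label{eq:shift}
\|X(p_k)+(\nabla X(p_k)+\mu_kI)S_k\|+\rho|\mu_k|\leq\theta\|X(p_k)\| .
\end{equation}
For any such choices, assertions {\bf i} and {\bf ii} of Theorem~\ref{th:main} hold with $F=X$.

Suppose that the steps satisfy \eqref{eq:rate}, and let $0<\varepsilon<\|X(p_0)\|$. Then $\|X(p_k)\|\leq\varepsilon$ after at most $k_\varepsilon:=\lceil\log(\|X(p_0)\|/\varepsilon)/\log(1/q)\rceil$ iterations. The directions for these iterations can be formed with a total of at most
\[
\Big(1+\frac8{\theta^2}\Big)k_\varepsilon+\frac{16\rho\Lambda}{\theta^3(1-q)\,\varepsilon}
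\]
products of $\nabla X$ with a vector.
\end{theorem}
\begin{proof}
Fix $p$ and $S$, and let $B:=\mathrm{II}(S,\cdot)$. Let $y$ and $z$ represent the tangential and normal parts of $a$ in parallel frames along $\exp_ptS$. Since $a$ is constant and $\mathrm{II}$ is parallel, the Gauss and Weingarten formulas give $y'=B^*z$ and $z'=-By$. Thus \eqref{eq:osc} holds with $T=B^*B$.

The position vector $p$ is normal, and $\langle\mathrm{II}(S,v),p\rangle=-\langle S,v\rangle$. So $S=-B^*p$. As $\|(I+B^*B)^{-1/2}B^*\|\leq1$, we obtain $\|(I+T)^{-1/2}S\|\leq\rho$. With $g:=X(p)$ and $H:=\nabla X(p)$, this gives
\[
\big\|(I+T)^{-1/2}(g+HS)\big\|\leq\|g+(H+\mu I)S\|+\rho|\mu| .
\]
Hence \eqref{eq:shift} and \eqref{eq:id} imply $\av\|X(\exp_ptS)\|^2\leq q^2\|g\|^2$. Assertions {\bf i} and {\bf ii} follow as before.

We now construct $S$ and $\mu$ for $g\neq0$. Put $\bar\mu:=\theta\|g\|/(2\rho)$ and $L:=\Lambda+\bar\mu$. Let $n$ be the least odd integer with
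\[
n\geq\frac{8L}{\theta^2\bar\mu}=\frac8{\theta^2}+\frac{16\rho\Lambda}{\theta^3\|g\|} .
\]
The function $\chi(x):=L\sin(n\arcsin(x/L))/(nx)$ is a polynomial of degree $n-1$ with $\chi(0)=1$. On $[-L,L]$ it satisfies $|\chi(x)|\leq\min\{1,L/(n|x|)\}$, so $\int_{-L}^L\chi^2\leq4L/n$. The operator $H$ is self-adjoint with $\|H\|\leq\Lambda$. Expanding $g$ in its eigenvectors, we get
\[
\frac1{2\bar\mu}\int_{-\bar\mu}^{\bar\mu}\|\chi(H+\mu I)g\|^2d\mu\leq\frac{2L}{n\bar\mu}\|g\|^2\leq\frac{\theta^2}4\|g\|^2 .
\]
So $\|\chi(H+\mu I)g\|\leq\theta\|g\|/2$ for some $|\mu|\leq\bar\mu$. Write $\chi(x)=1+x\xi(x)$ and put $S:=\xi(H+\mu I)g$. Then \eqref{eq:shift} holds.

Both $\mu$ and $S$ can be found from $g,Hg,\ldots,H^{n-1}g$, which cost $n-1$ products. By \eqref{eq:rate}, the sum of $1/\|X(p_k)\|$ over the indices with $\|X(p_k)\|>\varepsilon$ is at most $1/((1-q)\varepsilon)$. The stated total follows.
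\end{proof}

\begin{remark}
If, for every $p$, the reflection in the normal space at $p$ preserves $\M$, then $\nabla\mathrm{II}=-\nabla\mathrm{II}=0$. This covers two standard problems, with the Frobenius metric.
\begin{itemize}
\item For real or complex orthogonal projectors $P$ of rank $m$, the reflection is $Z\mapsto(2P-I)Z(2P-I)$, and $\rho=\sqrt m$. If $a=A$ is Hermitian, then $\|X(P)\|=\|AP-PA\|$, and the singularities are the invariant subspaces of dimension $m$.
\item For $Q$ in $SO(n)$ or $U(n)$, the reflection is $Z\mapsto QZ^*Q$, and $\rho=\sqrt n$. The singularities are the $Q$ for which $Q^*A$ is Hermitian.
\end{itemize}
No assumption on the eigenvalues or singular values of $A$ is needed.
\end{remark}

\section{Final remarks}\label{sec:fr}
Theorems~\ref{th:main}, \ref{th:pos} and~\ref{th:height} control the residual. They do not select the solution that is approached, and we do not claim that the iterates converge when the solutions are degenerate. All bounds are for exact arithmetic.

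By Theorem~\ref{th:iff}, the comparison \eqref{eq:spread} does not extend beyond locally symmetric spaces, while Theorem~\ref{th:pos} shows that a global linear rate can. We do not know whether Killing fields admit such a rate on flag manifolds with a normal homogeneous metric, which in general are neither symmetric nor positively curved.

\begin{thebibliography}{99}
\bibitem{Alouges} F. Alouges, A new algorithm for computing liquid crystal stable configurations: the harmonic mapping case, \emph{SIAM J. Numer. Anal.} 34 (1997), 1708--1726.
\bibitem{BS} S. Batterson and J. Smillie, The dynamics of Rayleigh quotient iteration, \emph{SIAM J. Numer. Anal.} 26 (1989), 624--636.
\bibitem{Berger} M. Berger, Trois remarques sur les vari\'et\'es riemanniennes \`a courbure positive, \emph{C. R. Acad. Sci. Paris} 263 (1966), A76--A78.
\bibitem{BF} T. Bittencourt and O. P. Ferreira, Local convergence analysis of Inexact Newton method with relative residual error tolerance under majorant condition in Riemannian manifolds, arXiv:1309.4734.
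\bibitem{BFFY} M. A. A. Bortoloti, T. A. Fernandes, O. P. Ferreira and J. Y. Yuan, Damped Newton's method on Riemannian manifolds, arXiv:1803.05126.
\bibitem{CE} J. Cheeger and D. G. Ebin, \emph{Comparison Theorems in Riemannian Geometry}, North-Holland, 1975.
\bibitem{DPM} J.-P. Dedieu, P. Priouret and G. Malajovich, Newton's method on Riemannian manifolds: covariant alpha theory, \emph{IMA J. Numer. Anal.} 23 (2003), 395--419.
\bibitem{DES} R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, \emph{SIAM J. Numer. Anal.} 19 (1982), 400--408.
\bibitem{EAS} A. Edelman, T. A. Arias and S. T. Smith, The geometry of algorithms with orthogonality constraints, \emph{SIAM J. Matrix Anal. Appl.} 20 (1998), 303--353.
\bibitem{EW} S. C. Eisenstat and H. F. Walker, Globally convergent inexact Newton methods, \emph{SIAM J. Optim.} 4 (1994), 393--422.
\bibitem{EH} J.-H. Eschenburg and E. Heintze, Comparison theory for Riccati equations, \emph{Manuscripta Math.} 68 (1990), 209--214.
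\bibitem{FS} O. P. Ferreira and R. C. M. Silva, Local convergence of Newton's method under a majorant condition in Riemannian manifolds, \emph{IMA J. Numer. Anal.} 32 (2012), 1696--1713.
\bibitem{Ferus} D. Ferus, Symmetric submanifolds of Euclidean space, \emph{Math. Ann.} 247 (1980), 81--93.
\bibitem{HTDL} R. Hartley, J. Trumpf, Y. Dai and H. Li, Rotation averaging, \emph{Int. J. Comput. Vis.} 103 (2013), 267--305.
\bibitem{HHT} U. Helmke, K. H\"uper and J. Trumpf, Newton's method on Gra{\ss}mann manifolds, arXiv:0709.2205.
\bibitem{HKW} S. Hildebrandt, H. Kaul and K.-O. Widman, An existence theorem for harmonic mappings of Riemannian manifolds, \emph{Acta Math.} 138 (1977), 1--16.
\bibitem{JK} W. J\"ager and H. Kaul, Uniqueness and stability of harmonic maps and their Jacobi fields, \emph{Manuscripta Math.} 28 (1979), 269--291.
\bibitem{LW} C. Li and J. H. Wang, Newton's method for sections on Riemannian manifolds: generalized covariant $\alpha$-theory, \emph{J. Complexity} 24 (2008), 423--451.
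\bibitem{PK} B. N. Parlett and W. Kahan, On the convergence of a practical QR algorithm, in \emph{Information Processing 68}, North-Holland, 1969, 114--118.
\bibitem{Petersen} P. Petersen, \emph{Riemannian Geometry}, 3rd ed., Springer, 2016.
\bibitem{Smith} S. T. Smith, Optimization techniques on Riemannian manifolds, \emph{Fields Inst. Commun.} 3 (1994), 113--136.
\bibitem{Wang} J. H. Wang, Convergence of Newton's method for sections on Riemannian manifolds, \emph{J. Optim. Theory Appl.} 148 (2011), 125--145.
\bibitem{ZC} Q. Zhang and A. Cutkosky, Random scaling and momentum for non-smooth non-convex optimization, in \emph{Proc. 41st International Conference on Machine Learning}, 2024.
\end{thebibliography}

\end{document}
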